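\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\HV}{\mathcal{HV}}
\newcommand{\Sphere}{\mathcal{S}_+^{k-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}

\title{A Short Proof of Corrected Regret Bounds for\\ Random Hypervolume Scalarizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization with random \emph{hypervolume scalarizations} approximates the Pareto frontier of $k$ objectives by optimizing along a new random direction in each round. Golovin and Zhang stated that, with Thompson Sampling or Upper Confidence Bound acquisitions, its cumulative \emph{hypervolume regret} is $O(k^2\sqrt{n\gamma_TT\ln T})$. That statement cannot be proved in full, because it is false for every $k\ge4$: a term of order $T^{1-1/(k-1)}$ is missing. We give a short, self-contained proof of the bound with this term restored. When the reference point lies a fixed distance below the frontier, we recover the stated rate for $k\le3$, and the added term has the optimal order in $T$. Without such a margin we lose logarithmic factors. The proof rests on one elementary inequality, which bounds the hypervolume still missing in terms of the hypervolume gained in the next round.
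\end{abstract}

\section{Introduction}

In multi-objective optimization, one evaluates competing objectives $F=(f_1,\dots,f_k)$ at points of $\X=[0,1]^n$ in order to approximate their \emph{Pareto frontier} $Y^*$. The values $Y_t$ found in $t$ rounds are commonly scored by the \emph{hypervolume indicator} $\HV_z(Y_t)$, the volume they dominate above a reference point $z$ \cite{ZT99}. In polar coordinates this volume becomes an average of scalar maxima \cite{DZ19,GZ20}, which suggests optimizing along a random direction in each round. Golovin and Zhang combined this idea with Thompson Sampling (TS) and Upper Confidence Bound (UCB) acquisitions. Their main theorem \cite[Theorem 8]{GZ20} states that, for Gaussian process objectives with $F(\X)\subseteq[0,2/5]^k$ and $z\ge0$,
\begin{equation}\label{eq:claim}
\sum_{t=1}^T\big(\HV_z(Y^*)-\HV_z(Y_t)\big)=O\big(k^2\sqrt{n\gamma_TT\ln T}\big),
\end{equation}
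where $\gamma_T$ is the maximum information gain.

Their argument combines the polar formula, a Lipschitz estimate for the scalarization $s_\lambda$, and the scalarized regret theorem of Paria, Kandasamy and P\'oczos \cite{PKP19}. It has two gaps. First, the regret of the query $x_t$ under an independent weight $\lambda$ is replaced by its regret under the weight $\lambda_t$ for which $x_t$ was chosen. Second, $s_\lambda$ is not Lipschitz uniformly in $\lambda$: for $\lambda=(\epsilon,\sqrt{1-\epsilon^2})$ we have $s_\lambda(0,1)=0$ and $s_\lambda(\epsilon,1)=1$.

Other analyses pass from the sampled weights to all weights in a separate step. Paria et al.\ do so at an additive cost of $o(1)$ per round, assuming Lipschitz dependence on $\lambda$. Zhang \cite{Zha24} uses metric entropy and uniform convergence. For exact maximizers and for a linear bandit algorithm, with objective values bounded away from $z$, his cost is $O(T^{-1/(k+1)})$. He also proves that any $T$ points can be forced to miss hypervolume $\Omega(T^{-1/(k-1)})$. His is the closest earlier work, and his lower bound is the obstruction to \eqref{eq:claim}. We know of no earlier valid proof of the rate \eqref{eq:claim} for any $k\ge2$.

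\subsection{Our contributions}

We bound the hypervolume regret directly. If much volume is still missing, a random ray is likely to meet the frontier where the missing region is thick. The next query then dominates a new cube of about that thickness.

\begin{lemma}[Regret versus Progress: Informal Restatement of Lemma~\ref{lem:step}]
In mean square over the random direction, and up to a geometric factor,
\[
\text{missing hypervolume}\ \lesssim\ \text{error of the acquisition at the query}+(\text{hypervolume gained})^{1/k}.
\]
\end{lemma}

The errors are controlled by $\gamma_T$ and the gains telescope. We therefore need no scalarized regret theorem, no Lipschitz estimate for $s_\lambda$, and no uniform convergence over weights.

\begin{theorem}[Corrected Regret Bound: Informal Restatement of Theorems~\ref{thm:main} and~\ref{thm:lower}]
Let $k\ge2$. If $z$ lies a fixed distance below the frontier, the expected cumulative hypervolume regret of UCB and of TS is
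\[
O\Big(\sqrt{n\gamma_TT\ln T}+\sum_{t=1}^Tt^{-1/(k-1)}\Big).
\]
For $k\le3$ this is \eqref{eq:claim}. No algorithm can avoid the second term, and \eqref{eq:claim} is false for $k\ge4$.
\end{theorem}

For $k=1$ no margin is needed. For $k=2,3$ and arbitrary $z\ge0$, our bound falls short of \eqref{eq:claim} by a factor $\sqrt{\ln T}$ and a constant depending on the priors, and it requires that $F$ be strictly positive with positive probability. Section~\ref{sec:bo} explains how we read the hypotheses of \cite{GZ20}.

Several ingredients are known. Bounding a hypervolume gain from below by a cube appears in the acquisition function of Wedenig, Plantosar and Peharz \cite{WPP26}, who build on \cite{SS16}. Stability of the hypervolume under additive errors is used for a different UCB algorithm in \cite{WBP26}. The Gaussian estimates follow Srinivas et al.\ \cite{SKKS10} and Russo and Van Roy \cite{RV14}, with continuity of the posterior deviation used as in \cite{TIKT24}. Controlling the law of a Gaussian maximum through log-concavity is classical \cite{HSD79}. Beyond basic Gaussian conditioning, the only result we quote is the log-concavity of Gaussian measures, and only for the case without a margin.

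In brief, the paper provides:
\begin{itemize}
\item A one-round inequality between missing and gained hypervolume.
\item One proof of the corrected regret bound for both UCB and TS, with the algorithm unchanged.
\item A Gaussian process version of Zhang's lower bound, which shows that the correction is necessary.
\end{itemize}

\section{Preliminaries}

Inequalities between vectors, including strict ones, hold in every coordinate. For a scalar $s$ we write $y+s$ for $y+s\one$, and $s^+=\max(s,0)$. For a random variable $\xi$, let $\Ltwo{\xi}=(\E\xi^2)^{1/2}$. We fix $B=2/5$, so that $kB^{k-1}\le1$ for all $k\ge1$. Let $\Sphere$ be the set of Euclidean unit vectors with positive coordinates, with the uniform distribution.

\begin{definition}
The {\bf hypervolume indicator} of $Y\subseteq\R^k$ and the {\bf hypervolume scalarization} with weight $\lambda\in\Sphere$ are
\[
\HV_z(Y)=\operatorname{vol}\{u: z\le u\le y\text{ for some }y\in Y\},\qquad s_\lambda(y)=\min_i\,(y_i^+/\lambda_i)^k.
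\]
\end{definition}

The function $s_\lambda$ is nondecreasing, and for $\rho>0$ we have $s_\lambda(y)\ge\rho^k$ exactly when $y\ge\rho\lambda$. The frontier $Y^*$ is the set of maximal points of $F(\X)$. For continuous $F$, every point of $F(\X)$ lies below a point of $Y^*$, so the two sets dominate the same region.

\subsection{Scalarized Bayesian Optimization}\label{sec:bo}

The objectives $f_i$ are independent centered Gaussian processes on $\X=[0,1]^n$ with kernels satisfying $\kappa_i(x,x)\le1$. They are observed with independent Gaussian noise of variance $\nu_i^2\in(0,1]$. Let $\E_t$ denote expectation given the history before round $t$, and let $\mu_t(x),\sigma_t(x)\in\R^k$ be the posterior means and standard deviations at that time. Put $\beta_t=6n\ln t$; any larger constant in place of $6$ also works. The acquisition $A_t$ is $\mu_t+\sqrt{\beta_t}\,\sigma_t$ for UCB, and a fresh posterior sample of $F$ for TS. Algorithm~\ref{alg} is that of \cite{PKP19,GZ20}. We write $Y_t=\{F(x_1),\dots,F(x_t)\}$ and $Y_0=\emptyset$.

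\begin{algorithm}[ht]
\caption{Bayesian Optimization with Random Hypervolume Scalarizations}\label{alg}
\For{$t=1$ {\bfseries to} $T$}{
Form $A_t$ and draw $\lambda_t\sim\Sphere$ independently.\\
Choose $x_t\in\arg\max_{x\in\X}s_{\lambda_t}(A_t(x)-z)$, breaking ties measurably.\\
Observe $F(x_t)$ with noise and update the $k$ posteriors.
}
\end{algorithm}

Two points in the hypotheses of \cite{GZ20} need to be made precise. First, no regularity is listed there. We assume that the Lipschitz constant $L$ of $F$, in the sup norms, has a finite second moment, and we set $\ell=1+\Ltwo{L}$. This is weaker than the derivative tail bound that is standard on continuous domains \cite[Theorem 2]{SKKS10}.

Second, a centered Gaussian process confined almost surely to $[0,B]$ is zero. We therefore treat the range condition as an event, and bound the expected regret on that event. For $0<b\le B$, let
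\[
\Ev=\{F(\X)\subseteq[0,B]^k\},\qquad \Ev_b=\Ev\cap\{y\ge z+b\text{ for all }y\in Y^*\}.
\]
To condition on either event, divide our bounds by its probability.

\section{Hypervolume Progress}

This section states the geometric inequality and bounds the factor that appears in it. Fix $0<a<B$. We measure volume only inside the window $Q=(a,B]^k$, by setting
\[
D(Y)=\{u\in Q: u\le y-z\text{ for some }y\in Y\},\qquad V(Y)=\operatorname{vol}D(Y).
\]
Raising one coordinate of all points of $Y$ by $\epsilon$ adds volume at most $B^{k-1}\epsilon$. Hence
\begin{equation}\label{eq:shift}
V(Y+\epsilon)\le V(Y)+\epsilon\qquad(\epsilon\ge0).
\end{equation}

For finite $P$, the set $D(P)$ is a finite union of boxes. Its upper boundary $\Sigma$ consists of the $u\in D(P)$ for which no $u'\in D(P)$ has $u'>u$. Apart from edges, $\Sigma$ is a finite disjoint union of flat faces, each in a hyperplane $\{u_i=h\}$ with $a<h\le B$. We call $h$ the \emph{height} of the face. With $dS$ denoting area, put
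\[
K(P)=\int_\Sigma\frac{dS}{h}.
\]
Finally, let $v_k$ be the volume of the positive part of the ball of radius $B\sqrt k$, which contains $Q$. Since $\Gamma(k/2+1)\ge(k/2e)^{k/2}$,
\[
v_k=\frac{(\pi kB^2/4)^{k/2}}{\Gamma(k/2+1)}\le(\pi eB^2/2)^{k/2}\le(5/6)^k.
\]

\begin{lemma}[Regret versus Progress]\label{lem:step}
Let $P,Y\subset\R^k$ be finite. Let $y_\lambda\in\R^k$ and $e_\lambda\ge0$ be measurable functions of $\lambda\in\Sphere$ such that $s_\lambda(y_\lambda+e_\lambda-z)\ge s_\lambda(p-z)$ for all $p\in P$. Put $G_\lambda=V(Y\cup\{y_\lambda\})-V(Y)$. Then
\[
V(P)-V(Y)\le\Big(k\,v_k\,K(P)\;\E_\lambda\big[(e_\lambda+G_\lambda^{1/k})^2\big]\Big)^{1/2}.
\]
\end{lemma}

The factor $K(P)$ appears because a face of small height is seen almost edge-on from the reference point, so few rays hit it. The next lemma gives a worst-case bound on $K$, and a better bound when $P$ is drawn from the prior. Both lemmas are proved in the appendix.

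\begin{lemma}[Face Heights]\label{lem:faces}
Every finite $P$ has $K(P)\le1/a$. If $z\ge0$ and $\Pr(F>0\text{ on }\X)>0$, then $\E K(F(X))\le M\ln(1/a)$ for every finite $X\subset\X$, where $M\ge1$ depends only on the priors.
\end{lemma}

\section{Corrected Hypervolume Regret Bounds}

We now sum Lemma~\ref{lem:step} over the rounds. The hypervolume regret and the maximum information gain are
\[
r_t=\HV_z(Y^*)-\HV_z(Y_t),\qquad
\gamma_T=\max_i\max_{x_1,\dots,x_T\in\X}\tfrac12\ln\det\big(I+\nu_i^{-2}[\kappa_i(x_s,x_t)]_{s,t\le T}\big).
\]
The information gain enters only through the following single-objective estimate, also proved in the appendix.

\begin{lemma}[Acquisition Error]\label{lem:error}
Let $e_t=\|A_t(x_t)-F(x_t)\|_\infty$. For both UCB and TS,
\[
\sum_{t=1}^T\Ltwo{e_t}\le2k\big(1+\sqrt{\beta_T}\big)\big(\sqrt{\gamma_TT}+\ell(1+\ln T)\big).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
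Run Algorithm~\ref{alg} with UCB or TS and $z\ge0$. Let $T\ge3$ be large enough that $\gamma_TT\ge\ell^2\ln^2T$. For $k\ge2$,
\begin{equation}\label{eq:main}
\E\Big[1_{\mathcal A}\sum_{t=1}^Tr_t\Big]=O\Big(\sqrt{\Lambda\,n\gamma_TT\ln T}+\Lambda\sum_{t=1}^Tt^{-1/(k-1)}\Big),
\end{equation}
with an absolute implied constant, in each of the following cases:
\begin{itemize}
\item[(i)] $\mathcal A=\Ev_b$ and $\Lambda=1/b$;
\item[(ii)] $\mathcal A=\Ev$ and $\Lambda=M\ln T$, provided that $\Pr(F>0\text{ on }\X)>0$.
\end{itemize}
For $k=1$, the bound holds with $\mathcal A=\Ev$, $\Lambda=1$ and no second term. In all cases, $\E[1_{\mathcal A}\,r_T]$ is at most $1/T$ times the bound.
\end{theorem}

\begin{proof}
Let $k\ge2$. Take $a=b/(2k)$ in case (i) and $a=1/T$ in case (ii), and put
\[
R_t=\E\big[V(F(\X))-V(Y_t)\big].
\]
This expectation is under the unconditioned prior, and the integrand is nonnegative and nonincreasing in $t$.

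\medskip\noindent\emph{One round.}
Let $\X_t$ be a grid of $t^n$ points that comes within sup distance $1/t$ of every point of $\X$. Put $F_t=A_t$ for TS and $F_t=F$ for UCB. In both cases $F_t$ has the law of $F$, so \eqref{eq:shift} gives
\[
\E V(F(\X))\le\E V(F_t(\X_t))+\E L/t.
\]
Also $F_t\le A_t$ on $\X_t$, except with probability at most $kt^ne^{-\beta_t/2}\le k/t$. This is trivial for TS and a union bound for UCB. Since $V\le B^k\le1/k$, the exceptional event contributes at most $1/t$ to $\E V(F_t(\X_t))$.

Condition on the history, $F$ and $A_t$, which leaves $\lambda_t$ uniform. Outside the exceptional event, every $x\in\X_t$ satisfies
\[
s_{\lambda_t}(F(x_t)+e_t-z)\ge s_{\lambda_t}(A_t(x_t)-z)\ge s_{\lambda_t}(A_t(x)-z)\ge s_{\lambda_t}(F_t(x)-z).
\]
So Lemma~\ref{lem:step} applies with $P=F_t(\X_t)$, $Y=Y_{t-1}$ and gain $G_t=V(Y_t)-V(Y_{t-1})$. By Lemma~\ref{lem:faces}, $\E K(P)\le2k\Lambda$ in both cases. Put $c=k\sqrt{2v_k\Lambda}$. Take expectations, and use Cauchy--Schwarz together with Jensen's inequality $\Ltwo{G_t^{1/k}}\le(\E G_t)^{1/k}$. This gives
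\begin{equation}\label{eq:rec}
R_{t-1}\le c\Ltwo{e_t}+c\,(R_{t-1}-R_t)^{1/k}+\ell/t.
\end{equation}

\medskip\noindent\emph{Summation.}
For $g\ge0$, either $cg^{1/k}\le tg/2$ or $g^{1/k}\le(2c/t)^{1/(k-1)}$. The middle term of \eqref{eq:rec} is therefore at most $\frac t2(R_{t-1}-R_t)+c(2c/t)^{1/(k-1)}$. Moreover,
\[
\sum_{t=1}^Tt(R_{t-1}-R_t)=\sum_{t=1}^TR_{t-1}-TR_T\le\sum_{t=1}^TR_{t-1}.
\]
Summing \eqref{eq:rec} and rearranging, we obtain
\[
\frac12\sum_{t=1}^TR_{t-1}\le\sum_{t=1}^T\Big(c\Ltwo{e_t}+c(2c/t)^{1/(k-1)}+\ell/t\Big).
\]
We have $\Lambda\ge1$, and $kc=O(\sqrt\Lambda)$ because $v_k\le(5/6)^k$. By Lemma~\ref{lem:error} and the condition on $T$, the sum $\sum_{t=1}^TR_t$ is thus bounded by the right side of \eqref{eq:main}.

\medskip\noindent\emph{Removing the window.}
The regret $r_t$ is the volume of the set $U$ of $u>0$ such that $z+u$ lies below a point of $Y^*$ and below no point of $Y_t$. On $\Ev$ we have $U\subseteq(0,B]^k$, and $U\cap Q$ has volume $V(F(\X))-V(Y_t)$.

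In case (ii), $U\setminus Q$ has volume at most $kB^{k-1}a\le1/T$, so $\E[1_\Ev\,r_t]\le R_t+1/T$.

In case (i), apply to each coordinate the increasing map that sends $(0,b]$ affinely onto $(a,b]$ and fixes $(b,B]$. It only raises coordinates, and never raises one beyond $b$. On $\Ev_b$ it therefore maps $U$ injectively into $U\cap Q$. Its Jacobian is at least $(1-a/b)^k\ge1/2$, so $\E[1_{\Ev_b}\,r_t]\le2R_t$. This proves \eqref{eq:main}.

\medskip
For $k=1$, take $a=0$, so that $V$ measures the true hypervolume on $\Ev$. Outside the exceptional event, the choice of $x_t$ gives $V(F_t(\X_t))\le V(Y_t)+e_t$. Hence $R_t\le\Ltwo{e_t}+\ell/t$, and Lemma~\ref{lem:error} applies. The last assertion holds because $r_t$ is nonincreasing.
\end{proof}

For $k\le3$ the last sum in \eqref{eq:main} is at most $2\sqrt T$, so case (i) gives \eqref{eq:claim} for each fixed $b$. When $z=0$, every outcome with $F(\X)\subseteq(0,B]^k$ lies in $\Ev_b$ for all small $b$. Conditionally on this range, Markov's inequality then gives \eqref{eq:claim} for $k\le3$ with probability $1-\delta$, with no margin assumed and a constant depending on $\delta$ and the priors.

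For $k\ge4$ the second term can dominate. The next theorem, proved in the appendix, transfers the lower bound of \cite{Zha24} to the present model.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $n=k-1$, $z=0$, $\nu_i=1$ and $\kappa_i(x,x')=(1+x\cdot x')/k$. Then $\gamma_T\le\frac k2\ln(1+T)$. There are $c_0>0$ and an event of positive probability, contained in $\Ev_{1/10}$, on which every sequence of queries has
\[
r_t\ge c_0\,t^{-1/(k-1)}\qquad\text{for all }t\ge1.
\]
\end{theorem}

For $k\ge4$ the cumulative regret on this event is $\Omega(T^{2/3})$, whereas \eqref{eq:claim} asserts $O(\sqrt T\ln T)$. Thus \eqref{eq:claim} fails both in expectation and with high probability, even if its constant may depend on the priors.

\section{Conclusion}

Comparing the missing hypervolume with the gain of a single round gives a short analysis of random hypervolume scalarizations. With a margin, it yields the rate stated by Golovin and Zhang for $k\le3$, and for larger $k$ it adds a term whose order in $T$ cannot be improved. We do not know whether the extra logarithms in Theorem~\ref{thm:main}(ii) are necessary.

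\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:step} (Regret versus Progress)]
Translate so that $z=0$. For $u\in\Sigma$, let the thickness $\Delta(u)$ be the length of $\{s\ge0:u-s\in Q\setminus D(Y)\}$. This set is empty or an interval starting at $0$, because a point of $Q$ above a point of $Q\setminus D(Y)$ is itself outside $D(Y)$. We compare three volumes.

\emph{Prisms.} Move a point of $D(P)\setminus D(Y)$ in direction $\one$ as far as $D(P)$ allows. It ends at some $u\in\Sigma$, so it has the form $u-s$ with $0\le s\le\Delta(u)$. The vector $\one$ has unit component normal to every face, so the prism below a face element $dS$ has volume $\Delta\,dS$. Hence
\[
V(P)-V(Y)\le\int_\Sigma\Delta\,dS.
\]

\emph{Pyramids.} Points on a positive ray from the origin are strictly ordered, so the ray meets $\Sigma$ at most once. The pyramid with apex $0$ over a face element has volume $h\,dS/k$. It lies in the positive part of the ball of radius $B\sqrt k$, where a set of directions of probability $q$ occupies volume $qv_k$. So the ray through $\lambda\sim\Sphere$ meets any measurable $\Sigma'\subseteq\Sigma$ with probability at least $\int_{\Sigma'}h\,dS/(kv_k)$.

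\emph{Cubes.} Suppose the ray meets $\Sigma$ at $u=\rho\lambda$. Then $u\le p$ for some $p\in P$, so $s_\lambda(y_\lambda+e_\lambda)\ge\rho^k$, that is, $y_\lambda\ge u-e_\lambda$. If $\Delta(u)>e_\lambda$, the open cube with opposite corners $u-\Delta(u)$ and $u-e_\lambda$ lies in $Q\setminus D(Y)$ and below $y_\lambda$. Its volume is thus at most $G_\lambda$. In every case, $\Delta(u)\le e_\lambda+G_\lambda^{1/k}$.

By Cauchy--Schwarz and the last two steps,
\[
\Big(\int_\Sigma\Delta\,dS\Big)^2\le K(P)\int_\Sigma\Delta^2h\,dS\le K(P)\,kv_k\,\E_\lambda\big[(e_\lambda+G_\lambda^{1/k})^2\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:faces} (Face Heights)]
For $w=(w_j)_{j\ne i}\in(a,B]^{k-1}$, let
\[
H_i(w)=\max\{p_i-z_i:\ p\in P,\ p_j-z_j\ge w_j\text{ for all }j\ne i\},
\]
with $\max\emptyset=-\infty$. The faces normal to axis $i$ form the graph of $\min(H_i,B)$ over $\{H_i>a\}$. Therefore
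\[
K(P)=\sum_{i=1}^k\int_{\{H_i>a\}}\frac{dw}{\min(H_i(w),B)}\le\frac{kB^{k-1}}a\le\frac1a.
\]

Now let $P=F(X)$. By continuity and compactness, there is $\delta>0$ with $q=\Pr(F\ge\delta\text{ on }\X)>0$. Fix $i$ and $w$, and condition on all $f_j$ with $j\ne i$. Then $H_i(w)$ is the maximum of $f_i-z_i$ over a fixed finite set, which we may assume is nonempty. Let $\Phi$ be its distribution function.

Every Gaussian measure $N$ on $\R^d$ satisfies $N(\theta C+(1-\theta)C')\ge N(C)^\theta N(C')^{1-\theta}$ for closed convex $C,C'$ and $0<\theta<1$ \cite{Pre71}. Applied to orthants, this shows that $\ln\Phi$ is concave. Since $-f_i$ has the law of $f_i$ and $z_i\ge0$, we have $\Phi(-\delta)\ge q$. Put $m=\ln(1/q)/\delta$. For $0\le s<s'$,
\[
\frac{\Phi(s')-\Phi(s)}{s'-s}\le\frac{\ln\Phi(s')-\ln\Phi(s)}{s'-s}\le\frac{\ln\Phi(0)-\ln\Phi(-\delta)}{\delta}\le m.
\]
So $H_i(w)$ has density at most $m$ on $(0,\infty)$, and
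\[
\E K(P)\le kB^{k-1}\Big(\frac1B+m\ln\frac Ba\Big)\le(3+m)\ln\frac1a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error} (Acquisition Error)]
Bound $e_t$ by the sum of its $k$ coordinate errors. Fix one coordinate, drop its index, and put $g=A_t-\mu_t$ and $\tau_t=\Ltwo{\sigma_t(x_t)}$. Given the history, $x_t$ is independent of $f$, so $\Ltwo{f(x_t)-\mu_t(x_t)}=\tau_t$. For UCB, $\Ltwo{g(x_t)}=\sqrt{\beta_t}\,\tau_t$.

For TS, $A_t$ has the law of $f$ and $\mu_t=\E_tf$, so the Lipschitz constant $L_g$ of $g$ has $\Ltwo{L_g}\le2\Ltwo{L}$. By Minkowski's inequality, $\sigma_t(x)=(\E_t\,g(x)^2)^{1/2}$ has Lipschitz constant at most $L_\sigma=(\E_tL_g^2)^{1/2}$. Rounding $x_t$ to the grid $\X_t$ gives
\[
|g(x_t)|\le\sqrt{\beta_t}\,\sigma_t(x_t)+\frac{L_g+\sqrt{\beta_t}L_\sigma}{t}+W,
\qquad W=\max_{x\in\X_t}\big(|g(x)|-\sqrt{\beta_t}\,\sigma_t(x)\big)^+.
\]
Let $\varphi$ be the standard normal density. Since $\sigma_t\le1$,
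\[
\E W^2\le2t^n\int_0^\infty s^2\varphi\big(s+\sqrt{\beta_t}\big)\,ds\le t^ne^{-\beta_t/2}\le t^{-2}.
\]
For both acquisitions we conclude that
\[
\Ltwo{A_t(x_t)-f(x_t)}\le\big(1+\sqrt{\beta_t}\big)(\tau_t+2\ell/t).
\]

The numbers $\nu^2+\sigma_t(x_t)^2$ are the successive Schur complements of $\nu^2I+[\kappa(x_s,x_t)]_{s,t\le T}$, so their product is its determinant. As $\nu\le1$ and $u\le2\ln(1+u)$ on $[0,1]$,
\[
\sum_{t=1}^T\sigma_t(x_t)^2\le2\sum_{t=1}^T\ln\big(1+\nu^{-2}\sigma_t(x_t)^2\big)\le4\gamma_T.
\]
Cauchy--Schwarz now gives $\sum_t\tau_t\le2\sqrt{\gamma_TT}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (Lower Bound)]
Here $F$ is an affine map with independent Gaussian coefficients of variance $1/k$, so the assumptions of Section~\ref{sec:bo} hold. Every Gram matrix of $T$ points has rank at most $k$ and eigenvalues at most $T$, which gives the bound on $\gamma_T$.

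Consider the event that the coefficients of $F$ lie in a small neighborhood of those of
\[
F_0(x)=\frac15\one+\frac1{20k}\Big(x_1,\dots,x_{k-1},-\sum_jx_j\Big).
\]
It has positive probability. On it, $F$ is injective, $F(\X)\subseteq[1/10,2/5]^k$, and $F(\X)$ lies in a hyperplane with a normal $\omega>0$, scaled so that $\omega\cdot\one=1$.

For $0<\epsilon\le1/10$, the slab $\{y-s:y\in F(\X),\ 0\le s\le\epsilon\}$ lies above $0$ and is dominated by $F(\X)$. Its volume is at least $\alpha\epsilon$. If $y\in F(\X)$ dominates a point $u$ of the slab, then $y-u\ge0$ and $\omega\cdot(y-u)\le\epsilon$. These conditions define a simplex of volume $\epsilon^k/(k!\prod_i\omega_i)\le\alpha'\epsilon^k$. The constants $\alpha,\alpha'>0$ can be chosen uniformly over the neighborhood. So any $t$ queries leave
\[
r_t\ge\alpha\epsilon-t\alpha'\epsilon^k.
\]
Take $\epsilon=\eta\,t^{-1/(k-1)}$, where $0<\eta\le1/10$ and $\alpha'\eta^{k-1}\le\alpha/2$. This gives the claim with $c_0=\alpha\eta/2$.
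\end{proof}

\end{document}
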